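# The optimal rate of adversarially robust unsupervised domain adaptation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Adversarial robustness; Unsupervised domain adaptation; Generalization error bound; Minimax rate

## Abstract

Shi and Liu bound the adversarial target error of a hypothesis by its adversarial source error, an adversarial discrepancy and an ideal joint error. Their finite-sample bound also contains two adversarial Rademacher complexities, which need not vanish even at VC dimension one. We remove these terms and determine the optimal rate at which their population bound can be attained.

Fix a metric loss on a finite label set. For every attack and every class of dimension $d$ (the VC dimension, for two labels), we construct a classifier whose adversarial target error exceeds the best value of that bound by
$$O\Big(\sqrt{d/m}+\sqrt{d\log(en/d)/n}\Big),$$
given $m$ labeled source points and $n$ unlabeled target points. We prove a matching lower bound, logarithm included, for all $m,n\ge d\ge 6$. Robustness therefore has a statistical cost in domain adaptation, although it has none in distribution-free supervised binary classification. The logarithm disappears if predictions may be randomized, and that result extends to every bounded metric loss.

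## 1. Introduction

Unsupervised domain adaptation (UDA) uses labeled data from a source distribution $P$ and unlabeled data from a target distribution $Q$ to predict on $Q$. In adversarially robust UDA (ARUDA), an attacker may also perturb each test input.

Shi and Liu [15] introduce an adversarial discrepancy $disc_{adv}$ for this problem. Their Theorem 4.5 states that every hypothesis $h$ in a class $H$ satisfies
$$\epsilon_Q^{adv}(h,f_Q)\le \epsilon_P^{adv}(h,f_P)+\lambda+disc_{adv}(P,Q),\tag{1}$$
where $\lambda$ is the smallest combined adversarial error on the two domains. We write $\mathcal B$ for the infimum of the right side over $h\in H$. Their Corollary 4.7 is the empirical form: up to confidence terms,
$$\epsilon_Q^{adv}(h,f_Q)\le \hat\epsilon_P^{adv}(h,f_P)+\lambda+disc_{adv}(\widehat P,\widehat Q)+2\widehat{\mathcal R}_S(\widetilde L_H)+\widehat{\mathcal R}_{\mathcal T}(\widetilde L_H).\tag{2}$$
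The last two terms are Rademacher complexities of the adversarial losses between pairs of hypotheses.

The ordinary complexity of $H$ does not control these terms. Montasser, Hanneke and Srebro [11, Theorem 1] give a class of VC dimension one that no learner with output in $H$ can learn robustly, even in the realizable case. Taking the two domains equal gives $\mathcal B=0$, so no bound for members of $H$ can guarantee an error close to $\mathcal B$. We ask whether other classifiers can reach $\mathcal B$, and how much data they need. Table 1 gives the answer.

**Table 1.** Worst-case excess over $\mathcal B$, at confidence $0.9$, for binary classes of VC dimension $d$.

| Attack | Output | Excess | Reference |
|---|---|---|---|
| none | any classifier | $\Theta(\sqrt{d/m})$ | [2], Theorem 4.6(a) |
| arbitrary | member of $H$ | does not vanish | [11] |
| arbitrary | any classifier | $\Theta(\sqrt{d/m}+\sqrt{d\log(en/d)/n})$ | Corollary 4.7 |
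| arbitrary | randomized predictor | $O(\sqrt{d/m}+\sqrt{d/n})$ | Theorem 4.9 |

**Contributions.**

- We convert each $h\in H$ into a classifier that obeys (2) with a clean joint error in place of $\lambda$, no source complexity term, and a target term of order $\sqrt{d\log(en/d)/n}$.
- We prove that the resulting rate for attaining $\mathcal B$ is optimal in $d$, $m$ and $n$. The lower bound is measured against the original bound (1) and holds for $\ell_\infty$ attacks. The logarithm comes from a construction with parabolas over finite fields.
- As a complement, we show that randomized predictors attain $\mathcal B$ at the non-adversarial Rademacher rate for every bounded metric loss.

## 2. Related work

**Unsupervised Domain Adaptation.** Bounds of the form (1) originate with Ben-David et al. [2]. Zhang et al. [20] localize the discrepancy at one hypothesis. Wang et al. [17] give a robust bound through a worst-case perturbed target domain. Yang, Lee and Kim [19] give a localized robust bound with a clean joint error. Its empirical form contains a local Lipschitz term that does not decrease with the sample size. The localization and the clean joint error used below are ideas from [19,20].

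**Adversarial Rademacher Complexity.** Deng et al. [4] and Shi and Liu [15] estimate this complexity for pairs of linear models or networks. Xiao et al. [18] obtain norm-based bounds for deep networks in the supervised case. These estimates depend on the particular class and attack.

**Improper Robust Learning.** Montasser [10] and Hanneke and Shaeiri [8] show that bagging learns VC classes robustly with sample complexity linear in $d$. In the agnostic case, [10] obtains the rate $\sqrt{d\log^2n/n}$ through the boosting reduction of [11]. The optimal rate $\sqrt{d/n}$ is obtained in [8] by tuning a threshold on labeled validation data. The target domain supplies no such data, and our lower bound shows that no substitute preserves their rate.

Lemma A.2 below is the leave-one-out argument of [8,10], written for general losses. Our deterministic upper bound combines it with the minimax step of [12] and the convex-hull analysis of [9], applied to a sample-dependent class (compare [6]). Our randomized bound adapts the agnostic analysis of [8], including the prefix averaging of [1,5]. The reduction in Lemma A.4 combines the private perturbations of [11] with secret sharing [14].

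## 3. Preliminaries

### 3.1. Unsupervised domain adaptation

The source and target domains are $\langle P,f_P\rangle$ and $\langle Q,f_Q\rangle$, with labeling functions from $\mathcal X$ to $\mathcal Y$. The learner receives $m$ labeled i.i.d. points from $P$ and, independently, an unlabeled i.i.d. sample $\mathcal T=(x_1,\dots,x_n)$ from $Q$. Hats denote empirical quantities. As in [15], the loss $\ell:\mathcal Y^2\to[0,M]$ is symmetric and satisfies the triangle inequality, and $\epsilon_D(h,f)=\mathbb E_{x\sim D}\ell(h(x),f(x))$.

A *classifier* is any map $\mathcal X\to\mathcal Y$. The learner knows the class $H$ and the attack, and may use random bits during training. We make the usual measurability assumptions and treat infima over $H$ as attained. Otherwise approximate minimizers can be used, at an arbitrarily small additive cost. For $\alpha\in(0,1)$, put
$$\delta_t=M\sqrt{\log(1/\alpha)/(2t)}.$$

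### 3.2. Adversarial error

An attack assigns to each $x$ an arbitrary set $N(x)\subseteq\mathcal X$ containing $x$. Define
$$\epsilon_D^{adv}(g,f)=\mathbb E_{x\sim D}\sup_{a\in N(x)}\ell(g(a),f(x)),\qquad disc_{adv}(P,Q)=\sup_{h,h'\in H}\big|\epsilon_P^{adv}(h,h')-\epsilon_Q^{adv}(h,h')\big|.$$
For a *randomized predictor*, $\ell(g(a),y)$ means the expected loss. The attacker thus knows the predictor but not the random bits used at test time.

The adversarial and clean joint errors are
$$\lambda=\inf_{h\in H}\big[\epsilon^{adv}_P(h,f_P)+\epsilon^{adv}_Q(h,f_Q)\big],\qquad \lambda_0=\inf_{h\in H}\big[\epsilon_P(h,f_P)+\epsilon_Q(h,f_Q)\big]\le\lambda .$$

### 3.3. Rademacher complexity

For bounded $\mathcal A\subseteq\mathbb R^t$, let $\mathrm{Rad}(\mathcal A)=\mathbb E_\sigma\sup_{u\in\mathcal A}\sum_i\sigma_iu_i$, with independent uniform signs $\sigma_i$. We use the following standard facts [13,16].

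- **(R1)** Deleting a coordinate does not increase $\mathrm{Rad}$. If $\mathcal A\subseteq[0,M]^t$, it decreases $\mathrm{Rad}$ by at most $M/2$, as one sees by centering that coordinate.
- **(R2)** Taking the convex hull preserves $\mathrm{Rad}$. Applying $L$-Lipschitz maps to the coordinates multiplies it by at most $L$. For finite $\mathcal A\subseteq[0,1]^t$, it is at most $\sqrt{2t\log|\mathcal A|}$.
- **(R3)** If $\mathcal A\subseteq\{0,1\}^t$ has VC dimension at most $d$, then $\mathrm{Rad}(\mathcal A)\le C_0\sqrt{dt}$, for a universal constant $C_0\ge1$.

**Definition 3.1.** For nonempty $B\subseteq\mathcal Y$, let $\ell(y,B)=\sup_{u\in B}\ell(y,u)$. Set
$$R(x_1,\dots,x_t)=\sup_{a_i\in N(x_i),\ \emptyset\ne B_i\subseteq\mathcal Y}\mathrm{Rad}\big\{(\ell(h(a_i),B_i))_{i\le t}:h\in H\big\},$$
$$\widehat{\mathfrak R}_{\mathcal T}=\frac2nR(\mathcal T),\qquad \mathfrak R_t=\frac2t\sup_{x_1,\dots,x_t}R(x_1,\dots,x_t).$$

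The points $a_i$ are chosen before the signs and the hypothesis. In particular, $\mathfrak R_t$ does not depend on the attack.

**Definition 3.2.** For finite $\mathcal Y$, the *dimension* of $H$ is the VC dimension of the functions $(a,B)\mapsto\mathbb 1[h(a)\in B]$, $h\in H$.

For a two-valued class this is the VC dimension. In general it is within a factor $O(\log|\mathcal Y|)$ of the Natarajan dimension [3]. Writing $\ell(y,B)=\int_0^M\mathbb 1[\ell(y,B)>\tau]\,d\tau$ and applying (R3) shows that a class of dimension at most $d$ has
$$\mathfrak R_t\le 2C_0M\sqrt{d/t}.\tag{3}$$

## 4. Theoretical analysis for ARUDA

Below, $C$ and $c$ denote positive universal constants.

### 4.1. Transfer value

The empirical adversarial discrepancy takes a supremum over the attacked hypothesis, so estimating it brings back the complexity terms in (2). We select hypotheses by a smaller quantity.

**Definition 4.1.** The *transfer value* of $h$ and its empirical version are
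$$V(h)=\sup_{h'\in H}\big[\epsilon_Q^{adv}(h,h')-\epsilon_P(h',f_P)\big],\qquad \widehat V(h)=\sup_{h'\in H}\big[\hat\epsilon_Q^{adv}(h,h')-\hat\epsilon_P(h',f_P)\big].$$

No target labels are needed to evaluate $\widehat V$. The next proposition is proved in Appendix A.1.

**Proposition 4.2.** *(a) For every $h\in H$,*
$$V(h)\le\epsilon_P^{adv}(h,f_P)+disc_{adv}(P,Q),\qquad \widehat V(h)\le\hat\epsilon_P^{adv}(h,f_P)+disc_{adv}(\widehat P,\widehat Q).$$
*In particular, $\inf_HV+\lambda_0\le\mathcal B$.*

*(b) With probability at least $1-2\alpha$, $\ \inf_H\widehat V\le\inf_HV+\mathfrak R_m+\mathfrak R_n+\delta_m+\delta_n$.*

### 4.2. Generalization error bounds for ARUDA

Algorithm 1 in Section 5 uses the target sample to turn a hypothesis $h$ into a classifier $g_h$. Its guarantee is proved in Appendix A.3.

**Theorem 4.3 (Generalization error bound).** *Let $|\mathcal Y|=\kappa\ge2$, let $H$ have dimension at most $d$, and let $n\ge d\ge1$. For every attack, with probability at least $1-2\alpha$, all $h\in H$ satisfy*
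$$\epsilon_Q^{adv}(g_h,f_Q)\le\widehat V(h)+\lambda_0+C\kappa^4M\sqrt{\frac{d\log(en/d)}n}+\delta_m+2\delta_n.\tag{4}$$
*The same bound holds with $\hat\epsilon_P^{adv}(h,f_P)+disc_{adv}(\widehat P,\widehat Q)$ in place of $\widehat V(h)$.*

**Remark 4.4.** Like (2), this bound is empirical and uniform over $H$. Its leading terms are no larger than those of (2), it has no source complexity term, and its remainder vanishes for every attack. By the example of [11], passing from $h$ to a classifier outside $H$ is unavoidable.

Combining (4), Proposition 4.2 and (3) gives the population form.

**Corollary 4.5.** *In the setting of Theorem 4.3, let $\hat h$ minimize $\widehat V$. With probability at least $1-4\alpha$,*
$$\epsilon_Q^{adv}(g_{\hat h},f_Q)\le\mathcal B+CM\left(\sqrt{\frac dm}+\kappa^4\sqrt{\frac{d\log(en/d)}n}\right)+2\delta_m+3\delta_n.$$
*Here $\mathcal B$ may be replaced by $\inf_HV+\lambda_0$.*

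### 4.3. Matching lower bounds

Neither term can be improved, even against the larger benchmark $\mathcal B$. The proofs are in Appendices A.4 and A.5.

**Theorem 4.6 (Lower bounds).** *Consider two labels with the 0-1 loss, and let $m,n\ge d\ge6$. For each of the values*
$$\text{(a)}\quad \eta=c\sqrt{d/m},\qquad\qquad\text{(b)}\quad \eta=c\sqrt{d\log(en/d)/n},$$
*there are a finite input space with an $\ell_\infty$ attack and a class of VC dimension at most $d$ with the following property. For every learner that outputs a classifier $g$, some pair of domains satisfies*
$$\Pr\big[\epsilon_Q^{adv}(g,f_Q)\ge\mathcal B+\eta\big]\ge1/8.$$
*In (a), one can take $N(x)=\{x\}$.*

Let $\mathcal E(d,m,n)$ be the infimum of the numbers $\eta$ with this property: for every input space, attack and class of dimension at most $d$, some learner outputs, on every pair of domains, a classifier of adversarial target error at most $\mathcal B+\eta$ with probability at least $0.9$.

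**Corollary 4.7 (Minimax rate).** *Let $\ell$ be a metric on a finite set of at least two labels. For all $m,n\ge d\ge6$,*
$$\mathcal E(d,m,n)=\Theta\left(\sqrt{\frac dm}+\sqrt{\frac{d\log(en/d)}n}\right),$$
*with constants depending only on $(\mathcal Y,\ell)$.*

**Proof.** The upper bound is Corollary 4.5 with $\alpha=1/40$. For the lower bound, apply Theorem 4.6 to a closest pair of distinct labels. Replacing any other predicted label by a member of this pair cannot increase the loss against either member. On the pair, $\ell$ is a multiple of the 0-1 loss. Finally, the larger of the two values of $\eta$ is at least half their sum. □

**Remark 4.8.** Without an attack, source risk minimization reaches $\mathcal B+O(\sqrt{d/m})$ with no target data. With an attack, excess $\eta$ requires order $d\eta^{-2}\log(1/\eta)$ target points in the worst case, however large $m$ is.

The lower bounds also hold for small $\mathcal B$. Give both domains mass $1-\tau$ at a new isolated point where all hypotheses are correct. This multiplies $\mathcal B$ by $\tau$, and samples from the new domains can be simulated from the old ones. Our examples have $\mathcal B\le1$, so Theorem 4.6 holds with $\mathcal B\le\tau$ and $c\tau$ in place of $c$.

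### 4.4. Randomized predictors and general losses

The logarithm is the price of committing to one label at each input. The next result, proved in Appendix A.6, needs no assumption on the label set.

**Theorem 4.9.** *Let $n\ge3$ and let $\bar g$ be the randomized predictor of Algorithm 2. For every class and attack, with probability at least $1-4\alpha$,*
$$\epsilon_Q^{adv}(\bar g,f_Q)\le\inf_H\widehat V+\lambda_0+8\widehat{\mathfrak R}_{\mathcal T}+\delta_m+11\delta_n.\tag{5}$$
*Consequently, with probability at least $1-6\alpha$,*
$$\epsilon_Q^{adv}(\bar g,f_Q)\le\mathcal B+\mathfrak R_m+9\mathfrak R_n+2\delta_m+12\delta_n.$$
*If $\mathcal Y$ is a convex subset of a normed space and $\ell$ is the norm distance, both bounds also hold for the deterministic predictor $a\mapsto\mathbb E\,\bar g(a)$.*

## 5. Algorithm

A *constraint* is a pair $(x,B)$ with $B\subseteq\mathcal Y$. A classifier $g$ *satisfies* it if $g(N(x))\subseteq B$. A multiset of constraints is *feasible* if some member of $H$ satisfies all of them.

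Put $k=\lceil32C_0^2\kappa^4d\rceil$ and $s=2k-1$. Before seeing any data, assign to every feasible multiset of size $k$ a hypothesis that satisfies it. For a feasible multiset $W$ of size $s$, let $b_W$ be the pointwise plurality vote of the hypotheses assigned to its $\binom sk$ submultisets of size $k$, counted with multiplicity. Ties are broken by a fixed order on $\mathcal Y$.

**Algorithm 1** (input: $h\in H$ and $\mathcal T$).

1. Form the constraints $(x_i,h(N(x_i)))$, $i\le n$.
2. Find a distribution $\mu_h$ on multisets $W$ of $s$ of these constraints, repetitions allowed, such that $b_W$ violates each of the $n$ constraints with probability at most $1/(2\kappa)$.
3. Output $g_h(a)=\arg\max_y\mu_h\{W:b_W(a)=y\}$.

Step 2 is a finite linear program, and Lemma A.3 shows that it has a solution.

**Algorithm 2** (input: both samples; here $k=\lceil n/4\rceil$).

1. For each $k$-subset $I\subseteq[n]$, define $\widehat V_I$ as $\widehat V$ with $\mathcal T$ replaced by $(x_i)_{i\in I}$. Choose a minimizer $h_I\in H$ by a rule that depends only on the source sample and the multiset $\{x_i:i\in I\}$.
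2. For $2k\le t\le n$, let $g_t$ predict with $h_I$, where $I$ is a uniformly random $k$-subset of $[t-1]$.
3. Output the uniform mixture $\bar g$ of $g_{2k},\dots,g_n$.

## 6. Rademacher complexity for a concrete hypothesis class

Let $\ell$ be the absolute loss on a bounded interval containing all labels and predictions. Since $\ell(\cdot,B)$ is 1-Lipschitz, (R2) bounds $R(\mathcal T)$ by $\sup_{a_i\in N(x_i)}\mathrm{Rad}\{(h(a_i))_i:h\in H\}$. Non-adversarial estimates can therefore be inserted directly into (5).

For example, let $H$ consist of $z$-layer ReLU networks on a bounded subset of $\mathbb R^{d_0}$, with $\|W_l\|_F\le U_l$. Theorem 1 of [7] states that
$$\mathrm{Rad}\{(h(a_i))_{i\le n}:h\in H\}\le\sqrt n\,\big(\sqrt{2z\log2}+1\big)\max_i\|a_i\|_2\prod_lU_l .$$
Under an $\ell_r$ attack of radius $\varepsilon$, it follows that
$$\widehat{\mathfrak R}_{\mathcal T}\le\frac{2(\sqrt{2z\log2}+1)}{\sqrt n}\Big(\max_i\|x_i\|_2+\varepsilon\max\{1,d_0^{1/2-1/r}\}\Big)\prod_lU_l.$$
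This does not depend on the hidden widths. The corresponding estimate for (2), in [15, Theorem 7.8], grows as the square root of the number of weights.

## 7. Conclusion

For finite label sets, the bound of Shi and Liu can be attained under every attack at the rate $\sqrt{d/m}+\sqrt{d\log(en/d)/n}$, and no learner that outputs a classifier does better in the worst case. Randomized prediction removes the logarithm. These results concern sample size only: we do not claim that the algorithms are efficient, and we have not optimized the dependence on the number of labels.

## Appendix A. Proofs

Throughout, $h^*$ attains $\lambda_0$. For every predictor $g$, the triangle inequality gives $\epsilon_Q^{adv}(g,f_Q)\le\epsilon_Q^{adv}(g,h^*)+\epsilon_Q(h^*,f_Q)$. Apply Hoeffding's inequality to the single hypothesis $h^*$. With probability at least $1-\alpha$, all $g$ satisfy
$$\epsilon_Q^{adv}(g,f_Q)\le\epsilon_Q^{adv}(g,h^*)-\hat\epsilon_P(h^*,f_P)+\lambda_0+\delta_m.\tag{A.1}$$

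### A.1. Proof of Proposition 4.2

(a) For all $h'\in H$,
$$\epsilon_Q^{adv}(h,h')\le\epsilon_P^{adv}(h,h')+disc_{adv}(P,Q)\le\epsilon_P^{adv}(h,f_P)+\epsilon_P(h',f_P)+disc_{adv}(P,Q).$$
Rearrange and take the supremum. The same argument applies to $\widehat P$ and $\widehat Q$.

(b) Fix a minimizer $h$ of $V$. Then
$$\widehat V(h)-V(h)\le\sup_{h'}\big[\hat\epsilon_Q^{adv}(h,h')-\epsilon_Q^{adv}(h,h')\big]+\sup_{h'}\big[\epsilon_P(h',f_P)-\hat\epsilon_P(h',f_P)\big].$$
Both losses have the form $\ell(h'(x),B_x)$, with $B_x=h(N(x))$ and $B_x=\{f_P(x)\}$ respectively. Symmetrization bounds the expectations of the two suprema by $\mathfrak R_n$ and $\mathfrak R_m$. McDiarmid's inequality adds $\delta_n$ and $\delta_m$, each with failure probability $\alpha$. □

### A.2. Two sampling lemmas

Let $t\ge2k$ and let $(I,J)$ be a uniformly random pair of disjoint $k$-subsets of $[t]$. Write $\bar u_I$ for the average of the coordinates of $u$ in $I$.

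**Lemma A.1.** *For bounded $\mathcal A\subseteq\mathbb R^t$, both $\mathbb E\sup_{u\in\mathcal A}(\bar u_J-\bar u_I)$ and $\mathbb E\sup_{u\in\mathcal A}(\bar u_I-\bar u_{[t]})$ are at most $\frac2k\mathrm{Rad}(\mathcal A)$.*

**Proof.** List $I$ and $J$ in random order as $(i_l)$ and $(j_l)$. Exchanging $i_l$ and $j_l$ preserves their joint law, so the first expectation equals $\frac1k\mathbb E\sup_u\sum_l\sigma_l(u_{j_l}-u_{i_l})$. Split the supremum and use (R1). The second bound follows by Jensen's inequality and the symmetry of $(I,J)$, because
$$\bar u_I-\bar u_{[t]}=(1-k/t)\,\mathbb E[\bar u_I-\bar u_J\mid I].\qquad\square$$

**Lemma A.2** (after [8,10]). *Fix points $x_1,\dots,x_t$, bounded functions $\varphi_i:\mathcal Y\to\mathbb R$, and a hypothesis $h_I\in H$ for each $k$-subset $I$. Then*
$$\frac1t\sum_{i=1}^t\sup_{a\in N(x_i)}\mathbb E\big[\varphi_i(h_I(a))\mid i\notin I\big]\le\mathbb E\,\frac1k\sum_{i\in I}\sup_{a\in N(x_i)}\varphi_i(h_I(a))+\frac2k\sup_{a_i\in N(x_i)}\mathrm{Rad}\big\{(\varphi_i(h(a_i)))_i:h\in H\big\}.$$

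**Proof.** Fix $a_i\in N(x_i)$ and put $u(h)=(\varphi_i(h(a_i)))_i$. A uniform element $i$ of $J$ is uniform on $[t]$. Given $i$, the set $I$ is uniform among the $k$-sets that omit $i$. Hence
$$\frac1t\sum_i\mathbb E\big[\varphi_i(h_I(a_i))\mid i\notin I\big]=\mathbb E\,\bar u_J(h_I)\le\mathbb E\,\bar u_I(h_I)+\mathbb E\sup_{h\in H}\big(\bar u_J(h)-\bar u_I(h)\big).$$
Apply Lemma A.1 and take the supremum over $a_1,\dots,a_t$. □

### A.3. Proof of Theorem 4.3

We first check that Algorithm 1 is well defined.

**Lemma A.3.** *The distribution $\mu_h$ exists for every $h$ and $\mathcal T$.*

**Proof.** Take any feasible sequence of $2k$ constraints $(x_i,B_i)$. Apply Lemma A.2 with $\varphi_i(y)=\mathbb 1[y\notin B_i]$, and with $h_I$ the hypothesis assigned to the constraints indexed by $I$. The first term on the right is zero. By (R3) and the choice of $k$, the second is at most
$$2C_0\sqrt{2d/k}\le1/(2\kappa^2).$$

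Let $W^{-i}$ be the sequence with its $i$th constraint removed. If $b_{W^{-i}}$ violates that constraint, then at some $a\in N(x_i)$ at least a $1/\kappa$ fraction of its voters predict outside $B_i$. This therefore happens for at most a $1/(2\kappa)$ fraction of the indices $i$.

Now let $\nu$ be any distribution on the $n$ constraints of Algorithm 1. Every sequence drawn from $\nu$ is feasible, since $h$ satisfies it. By exchangeability, for $W\sim\nu^s$ the classifier $b_W$ violates an independent draw from $\nu$ with probability at most $1/(2\kappa)$. So for every $\nu$, some $W$ has violation probability at most $1/(2\kappa)$. The minimax theorem for finite games gives $\mu_h$. □

**Proof of Theorem 4.3.** For $\tau\in[0,M]$, put
$$L_{W,\tau}(x)=\mathbb 1\Big[\sup_{a\in N(x)}\ell(b_W(a),h^*(x))>\tau\Big].$$
For a finite set $X$, let $\mathcal F_\tau(X)$ be the convex hull of these functions over all feasible $W$ of size $s$ whose points lie in $X$. Let $\psi(u)=\min\{1,\max\{0,2\kappa u-1\}\}$, and define
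$$\Phi_\tau=\sup_{F\in\mathcal F_\tau(\mathcal T)}\Big[\mathbb E_{x\sim Q}\psi(F(x))-\frac1n\sum_i\psi(F(x_i))\Big].$$

**(I) Reduction to $\Phi_\tau$.** Fix $h$ and put $F=\mathbb E_{W\sim\mu_h}L_{W,\tau}\in\mathcal F_\tau(\mathcal T)$. In this step, losses are measured against $h^*$.

If the adversarial loss of $g_h$ at $x$ exceeds $\tau$, a label responsible for it has $\mu_h$-weight at least $1/\kappa$. Then $F(x)\ge1/\kappa$ and $\psi(F(x))=1$.

If the adversarial loss of $h$ at $x_i$ is at most $\tau$, the same is true of every $b_W$ that satisfies the $i$th constraint. Then $F(x_i)\le1/(2\kappa)$ and $\psi(F(x_i))=0$.

Integrating over $\tau$ gives, for all $h\in H$,
$$\epsilon_Q^{adv}(g_h,h^*)-\hat\epsilon_Q^{adv}(h,h^*)\le\int_0^M\Phi_\tau\,d\tau.\tag{A.2}$$

**(II) Symmetrization.** Let $\mathcal T'=(x_i')$ be an independent copy of $\mathcal T$, and put
$$\Psi(\sigma)=\sup_{F\in\mathcal F_\tau(\mathcal T\cup\mathcal T')}\frac1n\sum_i\sigma_i\big[\psi(F(x_i'))-\psi(F(x_i))\big].$$
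Since $\mathcal F_\tau(\mathcal T)\subseteq\mathcal F_\tau(\mathcal T\cup\mathcal T')$, we have $\Phi_\tau\le\mathbb E_{\mathcal T'}\Psi(1,\dots,1)$. Exchanging $x_i$ and $x_i'$ leaves the larger class unchanged, so the law of $\Psi(\sigma)$ does not depend on $\sigma$. By Jensen's inequality, for $u>0$,
$$\mathbb Ee^{u\Phi_\tau}\le\mathbb E_{\mathcal T,\mathcal T'}\mathbb E_\sigma e^{u\Psi(\sigma)}.$$

**(III) Complexity and concentration.** There are at most $2^{\kappa+1}n$ constraints with points in $\mathcal T\cup\mathcal T'$. The number of multisets $W$ is therefore at most
$$\binom{2^{\kappa+1}n+s-1}{s}\le\mathsf N:=\big(e(1+2^{\kappa+1}n/s)\big)^s.$$
As $d\le s\le C\kappa^4d$, we have $\log\mathsf N\le C\kappa^5d\log(en/d)$. The function $\psi$ is $2\kappa$-Lipschitz, so (R2) gives
$$\mathbb E_\sigma\Psi(\sigma)\le\Gamma:=4\kappa\sqrt{2\log\mathsf N/n}\le C\kappa^4\sqrt{d\log(en/d)/n}.$$
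Changing one sign changes $\Psi$ by at most $2/n$. The exponential-moment form of McDiarmid's inequality yields
$$\mathbb Ee^{u\Phi_\tau}\le e^{u\Gamma+u^2/(2n)}.$$
By Jensen's inequality, the same bound holds for $M^{-1}\int_0^M\Phi_\tau\,d\tau$. Chernoff's bound then shows that the right side of (A.2) is at most $M\Gamma+2\delta_n$ with probability at least $1-\alpha$.

Finally, $\hat\epsilon_Q^{adv}(h,h^*)-\hat\epsilon_P(h^*,f_P)\le\widehat V(h)$, so (A.1) gives (4). The last assertion follows from Proposition 4.2(a). □

### A.4. Proof of Theorem 4.6(a)

Let $K=2^{d-2}$ and define $\gamma>0$ by $16\gamma^2m=\log(1+K/4)$. Then $c\sqrt{d/m}\le\gamma\le1/4$. All neighborhoods are singletons.

The source points are pairs $(b,z)$, where $b$ is a bit and $z$ is an array of bits $z_{y,j}$, $y\in\{0,1\}$, $j\in[K]$. Set $f_P=0$. The target has two further points, with $Q(o)=\gamma$ and $Q(o')=1-\gamma$. The $2^d$ hypotheses, indexed by bits $y,y'$ and $j\in[K]$, are
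$$h_{y,y',j}(b,z)=\mathbb 1[b=y']\,z_{y,j},\qquad h_{y,y',j}(o)=y,\qquad h_{y,y',j}(o')=y'.$$
In the pair of domains indexed by $(y,y',j)$, the source bits are independent and fair, except that $z_{y,j}$ has mean $1/2-2\gamma$. The target labels are $f_Q(o)=y$ and $f_Q(o')=y'$.

The hypotheses $h_{y,0,j}$ and $h_{y,1,j}$ have source error $1/4-\gamma$, and all others have source error $1/4$. In particular, $\lambda\le1/4-\gamma$.

If two hypotheses agree at $o'$, their source and target disagreements both lie in $[0,1/2]$. If they differ at $o'$, their source disagreement is the sum of their source errors. For the pair $h_{y,0,j},h_{y,1,j}$, the source and target disagreements are $1/2-2\gamma$ and $1-\gamma$. For any other such pair, they lie in $[1/2-\gamma,1/2]$ and $[1-\gamma,1]$. Thus $disc_{adv}\le1/2+\gamma$, and
$$\mathcal B\le2(1/4-\gamma)+1/2+\gamma=1-\gamma.$$

Choose $(y,y',j)$ uniformly. Under the law in which all bits are fair, the likelihood ratios for different $j$ are independent. Given $y$, the law of the source sample therefore has $\chi^2$-divergence
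$$\frac{(1+16\gamma^2)^m-1}{K}\le\frac14$$
from the fair law, and total variation distance at most $1/4$ from it. The target sample carries no information, so $\Pr[g(o)\ne y]\ge1/4$. The bit $y'$ is independent of $(g,y)$. Hence $g$ is wrong at both points, and has error $1\ge\mathcal B+\gamma$, with probability at least $1/8$. Some fixed $(y,y',j)$ attains this probability. □

### A.5. Proof of Theorem 4.6(b)

We need two lemmas. The first restricts the attacked hypothesis in $disc_{adv}$ to a subclass of our choice, without revealing that subclass to the learner.

**Lemma A.4 (Masking).** *Consider a finite input space, an attack, a binary class $H$ of VC dimension at most $d-1$, and finitely many pairs of domains indexed by $\omega\in\Omega$. For each $\omega$, fix a nonempty $H_\omega\subseteq H$ and define, in the domains indexed by $\omega$,*
$$\mathcal B_\omega=\min_{h\in H_\omega}\epsilon_P^{adv}(h,f_P)+\min_{h\in H_\omega}\big[\epsilon_P^{adv}(h,f_P)+\epsilon_Q^{adv}(h,f_Q)\big]+\max_{h\in H_\omega,\,h'\in H}\big|\epsilon_P^{adv}(h,h')-\epsilon_Q^{adv}(h,h')\big|.$$
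*Suppose that for every learner with sample sizes $m,n$ there is an $\omega$ for which its classifier has adversarial target error at least $\mathcal B_\omega+\eta$ with probability at least $1/8$. Then for each $\xi\in(0,1)$, the conclusion of Theorem 4.6 holds with excess $\eta-\xi$.*

**Proof.** Identify $\Omega$ with a subset of a finite field $\mathbb K$ satisfying $|\mathbb K|-1\ge(m+n)/\xi$. Let $\Pi$ be the set of pairs $(h,p)$, where $p$ is a polynomial over $\mathbb K$ of degree at most $m+n$, $p(0)\in\Omega$, and $h\in H_{p(0)}$. The new input space is
$$\mathcal X'=\mathcal X\ \sqcup\ \big(\mathcal X\times(\mathbb K\setminus\{0\})\times\mathbb K\big)\ \sqcup\ (\mathcal X\times\Pi).$$
Only the triples will have positive mass. Their neighborhoods are
$$N'(x,t,u)=\{(x,t,u)\}\cup N(x)\cup\{(x,(h,p)):(h,p)\in\Pi,\ p(t)\ne u\}.$$
For $\pi=(h,p)\in\Pi$, let $h_\pi$ equal $h(x)$ at $x$ and at every point with first coordinate $x$, with the exception $h_\pi(x,\pi)=1-h(x)$. These functions form the new class.

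*Dimension.* On $d+1$ points, at most $d+1$ of the $h_\pi$ meet an exception. By Sauer's lemma, the others give at most $\sum_{i\le d-1}\binom{d+1}i=2^{d+1}-d-2$ patterns. So no $d+1$ points are shattered.

*Attack.* Put distance 1 between each triple and the other members of its neighborhood, and distance 2 between all remaining pairs of distinct points. This is a metric. Sending each point to its vector of distances embeds it isometrically in $\ell_\infty^{|\mathcal X'|}$. The closed unit ball about a triple, within $\mathcal X'$, is exactly its neighborhood.

*Benchmark.* Given $p$ with $p(0)=\omega$, form new domains as follows. Draw $x$ from the corresponding old domain, draw a uniform nonzero $t$, and output $(x,t,p(t))$ with the label of $x$.

For $h\in H_\omega$, the hypothesis $h_{(h,p)}$ takes the same set of values on $N'(x,t,p(t))$ as $h$ takes on $N(x)$. Its adversarial errors against labels and other hypotheses are therefore unchanged.

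If $p'\ne p$, then $p'(t)\ne p(t)$ with probability at least $1-\xi$. In that event $h_{(h,p')}$ takes both values on the neighborhood. Its adversarial errors against any hypothesis thus lie in $[1-\xi,1]$ in both domains, and differ by at most $\xi$. Hence $\mathcal B\le\mathcal B_\omega+\xi$.

*Information.* Choose $p$ uniformly subject to $p(0)=\omega$. Its values at any $m+n$ or fewer distinct nonzero points are independent and uniform. The $m+n$ tags $(t,p(t))$ are therefore independent of the old samples, and their joint law does not depend on $\omega$.

A learner for the old problem can thus generate the tags itself, run a given learner for the new problem, and restrict the output to $\mathcal X$. Since $N(x)\subseteq N'(x,t,u)$, this does not increase the adversarial error. By assumption, for some $\omega$ the new learner has error at least $\mathcal B_\omega+\eta$ with probability at least $1/8$, averaged over $p$. Some fixed $p$ attains this probability. □

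The second lemma supplies the geometry. Let $q$ be a prime power, $D\ge1$, and $E=\mathbb F_q^D\times\mathbb F_q$. For $w\in\mathbb F_q^D$, consider the hyperplane
$$J_w=\{(x,\langle w,x\rangle):x\in\mathbb F_q^D\},$$
which has density $1/q$ in $E$. Regard $z=(e_0,e_1)\in Z:=E^2$ as the parabola
$$z(t)=e_0+te_1+t^2(0,1),\qquad t\in\mathbb F_q.$$
For $G\subseteq E$, let $\mathrm{Av}(G)$ be the set of parabolas that avoid $G$. Let $U$ be the uniform law on $Z$, and put $\rho=(q-1)/(2q)$.

**Lemma A.5.** *(i) Under $U$, the events $\mathrm{Av}(J_w)$ have probability $\rho$ and are pairwise independent.*

*(ii) If $0\le\gamma\le q^{-2}$ and $G$ has density at least $1/q-\gamma$, then $U(\mathrm{Av}(G))\le\rho+2\gamma$.*

**Proof.** (i) The hyperplane $J_w$ is the kernel of $L_w(x,y)=y-\langle w,x\rangle$, and
$$L_w(z(t))=L_w(e_0)+tL_w(e_1)+t^2.$$
This is a uniformly random monic quadratic. Exactly $q(q+1)/2$ monic quadratics have a root, so it has none with probability $\rho$. For $w\ne w'$, the functionals $L_w$ and $L_{w'}$ are linearly independent, so the two quadratics are independent.

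(ii) Let $\nu$ be the density of $G$ and put $\nu_0=1/q-\gamma$. The points $z(t)$ are uniform and pairwise independent. Mark each $t$ independently with probability $\nu_0/\nu$. The $q$ events "$t$ is marked and $z(t)\in G$" are pairwise independent, each with probability $\nu_0$. Bonferroni's inequality gives
$$1-U(\mathrm{Av}(G))\ge q\nu_0-\binom q2\nu_0^2=1-\rho-\gamma-\binom q2\gamma^2\ge1-\rho-2\gamma.\qquad\square$$

*Main idea.* The learner cannot tell whether a certain region has label 0 or label 1, so it must be robust on enough mass for each label. This forces it to give label 1 to a subset of $E$ of density nearly $1/q$, and to give up every parabola that meets this subset. By Lemma A.5, no such subset is appreciably better than a hyperplane under $U$. We tilt $U$ slightly in favor of one of the $q^D$ hyperplanes. The learner must then identify that hyperplane, although the family has VC dimension at most $D$.

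**Proof of Theorem 4.6(b).** Put $D=d-5$. It suffices to treat $n\ge2^{25}D$. Indeed, a learner can ignore data, so the result at $n=2^{25}D$ gives a positive constant lower bound for all smaller $n$, while $d\log(en/d)/n\le1$.

Let $q\ge32$ be the power of two with $q\le(n/D)^{1/5}<2q$. Set
$$v=\rho(1-\rho)\in[1/5,1/4],\qquad\theta=\sqrt{D\log q/n},\qquad\gamma=\theta v/8.$$
Since $\theta^2\le q^{-5}\log q$, we have $\gamma\le\theta\le q^{-2}$. Since $q^7\ge en/d$ and $D\ge d/6$, we also have
$$\gamma\ge c\sqrt{d\log(en/d)/n}.\tag{A.3}$$

**(I) The instance.** The input space is the disjoint union of $E$, $Z$, three points $o,o',\star$, and four points $s_{y,y'}$ indexed by two bits. Put
$$N(z)=\{z,\star\}\cup\{z(t):t\in\mathbb F_q\}\qquad(z\in Z),$$
and let all other neighborhoods be singletons. The class has two kinds of hypotheses.

- For $w\in\mathbb F_q^D$, $h_w$ is the indicator of $J_w\cup\{o\}$.
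- For bits $y,y'$, $f_{y,y'}$ equals $y$ on $E\cup Z\cup\{o,\star\}$ and $y'$ at $o'$. It equals 1 at $s_{y,y'}$ and 0 at the other three points $s_{\cdot,\cdot}$.

A set shattered by the hyperplanes lies in one of them and is linearly independent, so it has size at most $D$. Adding one function increases the VC dimension by at most one. The class therefore has VC dimension at most $D+4=d-1$.

The source is uniform on the four points $s_{y,y'}$, with $f_P=0$. Put
$$A=\tfrac1{10}(1-1/q+\rho+\theta v)\in[0.14,\,0.2].$$
The target $Q_w$ has

- mass $1/10$ spread uniformly on $E$;
- mass $1/10$ on $Z$, with conditional density $1+\theta(\mathbb 1_{\mathrm{Av}(J_w)}-\rho)$ relative to $U$;
- mass $A-1/(10q)$ at $o$, and the remaining mass at $o'$.

For $\omega=(w,y,y')$, take the target domain $\langle Q_w,f_{y,y'}\rangle$ and $H_\omega=\{h_w,f_{y,y'}\}$.

For a classifier $g$, let $A_b(g,w)$ be the $Q_w$-mass of the points of $E\cup Z\cup\{o\}$ on whose entire neighborhood $g$ equals $b$. One value of $y'$ makes $g$ wrong at $o'$, so
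$$\max_{y,y'}\epsilon_{Q_w}^{adv}(g,f_{y,y'})=1-\min\{A_0(g,w),A_1(g,w)\}.\tag{A.4}$$
Since $Q_w(\mathrm{Av}(J_w)\mid Z)=\rho+\theta v$, we have $A_0(h_w,w)=A_1(h_w,w)=A$.

**(II) The benchmark.** We compare $\epsilon_P^{adv}(h,h')$ and $\epsilon_{Q_w}^{adv}(h,h')$ for $h\in H_\omega$ and $h'\in H$.

- If both are of the first kind, the source value is 0 and the target value is at most $1/5$.
- If both are of the second kind, either they coincide and both values are 0, or the source value is $1/2$.
- If their kinds differ, the source value is $1/4$ and the target value is at most $1-A$. For $h=h_w$, this follows from (A.4). For $h=f_{y,y'}$ and $h'=h_{w'}$, note that $h$ is constant on every neighborhood. It agrees with $h'$ on $J_{w'}\cup\{o\}$ if $y=1$, and on $(E\setminus J_{w'})\cup Z$ if $y=0$. Both sets have mass at least $A$.

Since $3/4-A\ge1/2$, every absolute difference is at most $3/4-A$. The hypothesis $h_w$ has adversarial source error 0, and $f_{y,y'}$ has combined adversarial error $1/4$. Hence
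$$\mathcal B_\omega\le1-A.\tag{A.5}$$

**(III) One classifier serves few targets.** Call $w$ *good* for $g$ if both $A_0(g,w)$ and $A_1(g,w)$ exceed $A-\gamma/10$. We claim that at most four values of $w$ are good for any $g$.

Replacing $g$ by $1-g$ exchanges $A_0$ and $A_1$, so assume $g(\star)=0$. Then no point of $Z$ contributes to $A_1$. Let $G=\{e\in E:g(e)=1\}$ have density $\nu$, and suppose that $w$ is good.

We must have $g(o)=1$, since otherwise $A_1\le1/10<A-\gamma/10$. Therefore
$$A_1=A+\frac{\nu-1/q}{10},\qquad A_0\le\frac{1-\nu+Q_w(\mathrm{Av}(G)\mid Z)}{10}.$$
The first relation gives $\nu>1/q-\gamma$. The second then gives
$$Q_w(\mathrm{Av}(G)\mid Z)>\rho+\theta v-2\gamma.$$

Let $\chi_w$ be the covariance under $U$ of the indicators of $\mathrm{Av}(G)$ and $\mathrm{Av}(J_w)$. By the definition of $Q_w$ and Lemma A.5(ii),
$$Q_w(\mathrm{Av}(G)\mid Z)=U(\mathrm{Av}(G))+\theta\chi_w\le\rho+2\gamma+\theta\chi_w.$$
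Thus $\chi_w>v-4\gamma/\theta=v/2$.

By Lemma A.5(i), the functions $(\mathbb 1_{\mathrm{Av}(J_w)}-\rho)/\sqrt v$ are centered and orthonormal. Bessel's inequality gives $\sum_w\chi_w^2\le v/4$. Fewer than $1/v\le5$ values of $w$ are therefore good, which proves the claim.

**(IV) Identifying $w$.** Put $K=q^D\ge32$. Let $Q_*$ be obtained from $Q_w$ by replacing the conditional law on $Z$ by $U$. It does not depend on $w$. The likelihood ratio $\Lambda_w$ of $Q_w^n$ to $Q_*^n$ satisfies
$$\mathbb E_*\Lambda_w^2=(1+\theta^2v/10)^n\le e^{n\theta^2/40}=K^{1/40}.$$
The law of the source sample does not depend on $\omega$. For the learner's output $g$, the Cauchy–Schwarz inequality and step (III) give
$$\frac1K\sum_w\Pr\nolimits_w[w\text{ is good for }g]=\frac1K\sum_w\mathbb E_*\big[\Lambda_w\mathbb 1[w\text{ is good for }g]\big]\le K^{1/80}\sqrt{4/K}\le\frac12.$$
So for some $w$, the maximum in (A.4) is at least $1-A+\gamma/10$ with probability at least $1/2$.

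The law of the data does not depend on $(y,y')$. One of the four choices therefore gives error at least $1-A+\gamma/10$ with probability at least $1/8$. By (A.5), Lemma A.4 applies with $\eta=\gamma/10$. Taking $\xi=\gamma/20$ and using (A.3) completes the proof. □

### A.6. Proof of Theorem 4.9

Condition on the source sample. Write $\operatorname{avg}$ for the average over $t=2k,\dots,n$, which has at least $n/3$ terms. Put
$$Y_t=\sup_{a\in N(x_t)}\ell(g_t(a),h^*(x_t)),$$
and let $V_t$ be the mean of $\inf_H\widehat V_I$ over the $k$-subsets $I\subseteq[t]$.

**(I) Two martingales.** We have $\mathbb E[Y_t\mid x_1,\dots,x_{t-1}]=\epsilon_Q^{adv}(g_t,h^*)$.

Let $\mathcal G_t$ be generated by the multiset $\{x_1,\dots,x_t\}$ and the points $x_{t+1},\dots,x_n$. Then $\mathcal G_t\subseteq\mathcal G_{t-1}$, and $Y_t$ is $\mathcal G_{t-1}$-measurable. By exchangeability, $\mathbb E[Y_t\mid\mathcal G_t]$ is the left side of Lemma A.2 for $\varphi_i=\ell(\cdot,h^*(x_i))$. By the choice of $h_I$, its average adversarial loss against $h^*$ on $I$ is at most $\inf_H\widehat V_I+\hat\epsilon_P(h^*,f_P)$. The lemma and (R1) give
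$$\mathbb E[Y_t\mid\mathcal G_t]\le V_t+\hat\epsilon_P(h^*,f_P)+\tfrac2kR(\mathcal T).$$
Since $Y_t\in[0,M]$, we can apply the Azuma–Hoeffding inequality once forwards and once backwards. With probability at least $1-2\alpha$,
$$\epsilon_Q^{adv}(\bar g,h^*)\le\operatorname{avg}\epsilon_Q^{adv}(g_t,h^*)\le\operatorname{avg}V_t+\hat\epsilon_P(h^*,f_P)+\tfrac2kR(\mathcal T)+2\sqrt3\,\delta_n.\tag{A.6}$$

**(II) Comparison with the full sample.** Let $\hat h$ minimize $\widehat V$ and put $u(h')=(\ell(h'(x_i),\hat h(N(x_i))))_{i\le n}$. Then
$$\inf_H\widehat V_I\le\widehat V_I(\hat h)\le\widehat V(\hat h)+\sup_{h'}\big(\bar u_I(h')-\bar u_{[n]}(h')\big).$$
Lemma A.1 gives $V_n\le\inf_H\widehat V+\frac2kR(\mathcal T)$. As $\mathbb EV_t=\mathbb EV_n$ for all $t$, the variable
$$F=\operatorname{avg}V_t-\inf_H\widehat V-\tfrac2kR(\mathcal T)$$
has nonpositive mean.

Replacing one target point changes $V_t$ by at most $(k/t)(M/k)\le2M/n$. It changes $\inf_H\widehat V$ by at most $M/n$ and, by (R1), the last term by at most $M/k\le4M/n$. McDiarmid's inequality gives $F\le7\delta_n$ with probability at least $1-\alpha$.

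Combine this with (A.6) and (A.1). Since $\frac4kR(\mathcal T)\le8\widehat{\mathfrak R}_{\mathcal T}$ and $7+2\sqrt3<11$, we obtain (5). The second bound follows from Proposition 4.2, and the statement for norms follows from Jensen's inequality. □
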